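# Softmax Backups Forget Evaluation Errors in Deep Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the softmax backup of maximum entropy tree search removes evaluation errors as the search gets deeper. The setting is the two-player version of the random tree on which MENTS was tested, with an error of fixed size at every leaf. We first show that the backup spreads its weight over exponentially many leaves at every positive temperature, so the freezing transition of the one-player tree does not occur. We then prove that a search of depth $d$ at temperature $\tau$ misses the best root action of the regularized game with probability of order $d^{-1}e^{-\Theta(\tau d)}$, uniformly down to $\tau=0$. The lower bound holds for every decision rule. Hence the lookahead needed for failure probability $\epsilon$ is $\Theta(\tau^{-1}\log(1+\tau/\epsilon))$, which becomes $\Theta(1/\epsilon)$ for minimax. We also show that regularization changes the best root action with probability $O(\tau)$, whatever the depth.

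## 1 Introduction

A search algorithm evaluates the leaves of its tree with error and passes the results up to the root. Xiao et al. [1] proposed doing this with a softmax in their algorithm MENTS. Their analysis fixes the tree and lets the number of simulations grow, so that every leaf is eventually evaluated accurately. The resulting constants get worse with each level.

In a large game, a leaf is evaluated only a few times and extra computation goes into depth. This raises a different question: *if the leaf errors never shrink, does the backup itself remove them, and how does the rate depend on the temperature?* For the maximum backup, deeper search can make decisions worse [2, 3, 4]. For the softmax backup with one player, the root value of a random tree is dominated by a few leaves once the temperature is low enough [5, 6].

We answer the question for two players on the incremental random tree, in which every move carries an independent reward. This model was used to test UCT [7], and its one-player version was used to test MENTS. Each level removes a fraction of order $\tau$ of the error, at every temperature $\tau>0$. Minimax also removes the error, but only at rate $1/d$. One pair of bounds covers both cases and the transition between them.

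The minimax rate is derived from the softmax rate. On a block of $n$ levels, raising the temperature to order $1/n$ contracts the error by a constant factor and changes the value by only $O(1/n)$. The main work is therefore to prove estimates that remain uniform as $\tau\to0$. All proofs are in the appendices.

## 2 Background

### 2.1 Softmax Backups for Two Players

For $y\in\mathbb R^k$ let $\mathcal F_\tau(y)=\tau\log\sum_a e^{y_a/\tau}$, and let $\mathcal F_0(y)=\max_a y_a$. This function is monotone, commutes with adding a constant, and exceeds the maximum by at most $\tau\log k$.

Two players move alternately on a complete $k$-ary tree with root $s_0$ and depth $d$, where $k\ge2$. Action $a$ at node $s$ leads to the child $sa$, and the opponent pays the mover $r(s,a)$. Values are taken from the viewpoint of the player to move, so the backup is

$$Q(s,a)=r(s,a)-V(sa),\qquad V(s)=\mathcal F_\tau(Q(s,\cdot)).\tag{1}$$

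This is the backup of [1] with a change of sign between levels. At $\tau=0$ it is minimax.

For $\tau>0$ the softmax policy is $\pi(a|s)=e^{(Q(s,a)-V(s))/\tau}$. The *height* of a node is its distance to the leaves. Within a subtree of height $n$, let $\pi(s)$ be the probability that this policy leads from the top to $s$. By the chain rule, the derivative of the top value with respect to the value of leaf $\ell$ is $(-1)^n\pi(\ell)$. We call $\pi(\ell)$ the *weight* of the leaf.

### 2.2 Incremental Random Trees

The rewards are i.i.d. with a density $f$ supported on $[0,1]$, where it satisfies $0<f_-\le f\le f_+$. Each leaf has a true value $X_\ell$ and an evaluation $\nu_\ell$. The pairs $(X_\ell,\nu_\ell)$ are i.i.d. and independent of the rewards. Their joint law is otherwise arbitrary, so the evaluation may be biased or even constant.

Write $[Y]=\|Y-\mathbb EY\|_4$. Centering is natural here, because adding a constant to all leaves changes no decision. We assume

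$$[X]\le M,\qquad[\nu]\le M,\qquad 0\le\tau\le\tau_0,$$

for arbitrary fixed $M$ and $\tau_0>0$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $k,f_\pm,M,\tau_0$. **They never depend on the temperature or the depth.**

Let $V,Q$ be computed by (1) from the true values, and $\hat V,\hat Q$ from the evaluations. We write $V_n,\hat V_n$ for the values at a node of height $n$, and $m_n=\mathbb EV_n$. The best action and the recommended action are

$$a^*=\operatorname{argmax}_aQ(s_0,a),\qquad\hat a=\operatorname{argmax}_a\hat Q(s_0,a).$$

## 3 Leaf Weights of the Softmax Backup

We begin with the true values alone. Although a play collects $n$ random rewards, the value of the game neither spreads nor drifts.

**Theorem 1.** *For all $n\geq0$,*

$$[V_n]\le C,\qquad|m_{n+1}+m_n|\le C,\qquad|m_{n+2}-m_n|\le Ce^{-cn}.$$

Small independent leaf errors reach the top with their variance multiplied by $\sum_\ell\pi(\ell)^2$. The next result estimates this factor. Let $\mathcal H_n$ be the entropy of the leaf weights in a tree of height $n$.

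**Theorem 2.** *For $\tau>0$ and all $n\geq0$,*

$$e^{-C\tau n}\le\mathbb E\sum_\ell\pi(\ell)^2\le Ce^{-c\tau n},\qquad\mathbb Ee^{\mathcal H_n/2}\le e^{C\tau n}.$$

With one player, the same sum is the overlap of a directed polymer on a tree. Below a critical temperature it does not tend to zero [5, 6]. With two players there is no critical temperature. An exceptionally good leaf can attract a lone player, but in a game the opponent avoids it. Lemma 2(a) makes this precise.

## 4 Planning with Inaccurate Evaluations

### 4.1 A Lower Bound for Every Decision Rule

Suppose the planner sees all rewards and an observation $O_\ell$ of any kind at each leaf. The pairs $(X_\ell,O_\ell)$ are i.i.d. and independent of the rewards. We call the observation *$\alpha$-inexact* if

$$\operatorname{Law}(X,O)\ge\alpha\,\operatorname{Unif}(J)\otimes\beta$$

for some interval $J$ of length $\alpha\in(0,1]$ and some probability law $\beta$. In words, with probability $\alpha$ the observation leaves the true value undetermined within $J$.

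**Theorem 3.** *If the observation is $\alpha$-inexact, then every decision rule $\tilde a$ satisfies*

$$\mathbb P(\tilde a\ne a^*)\ge\frac cd\,e^{-C\tau d}\qquad(d\ge d_0),$$

*where $c,C,d_0$ may also depend on $\alpha$.*

### 4.2 The Softmax Backup Attains the Bound

The plain backup matches Theorem 3, apart from the values of the constants. It needs no knowledge of the reward law or the error law.

**Theorem 4.** *For all $n,d\ge1$,*

$$[\hat V_n-V_n]\le\frac Cn\,e^{-c\tau n},\qquad\mathbb P(\hat a\ne a^*)\le\frac Cd\,e^{-c\tau d}.$$

### 4.3 Consequences

The first consequence concerns the two-player form of the synthetic tree in [1]. We measure noise and temperature in units of a single reward, without rescaling the returns.

**Corollary 1.** *Let the terminal values be zero. Suppose the planner sees only the signed sum of rewards along each path, plus independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. Backing up these returns fails with probability at most $Cd^{-1}e^{-c\tau d}$. For $d\ge d_0$, every rule fails with probability at least $cd^{-1}e^{-C\tau d}$. The constants may depend on $\sigma$.*

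The second concerns a search that stops before the game ends.

**Corollary 2.** *Consider a game of depth $H$ with terminal values zero, and a planner that sees the rewards of the first $d$ levels. For all small enough $\epsilon$ and all $H$ large enough, the least $d$ that allows failure probability $\epsilon$ is*

$$\Theta\!\left(\frac1\tau\log\Big(1+\frac\tau\epsilon\Big)\right),$$

*read as $\Theta(1/\epsilon)$ at $\tau=0$. The constants do not depend on $H$, $\tau$ or $\epsilon$. Moreover, on an infinite tree of rewards, the root value converges almost surely and in $L^4$ as $H\to\infty$ through even numbers.*

So far the target has been the best action of the regularized game. Let $a_0^*$ be the best action under minimax. Worst-case bounds on the effect of regularization grow like $\tau d\log k$. In the present model the effect does not accumulate.

**Corollary 3.** *The softmax recommendation satisfies $\mathbb P(\hat a\ne a_0^*)\le C(\tau+1/d)$. Also $\mathbb P(a^*\ne a_0^*)\le C\tau$.*

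**Remark.** The exponential rate applies to the regularized target. For the minimax target, Theorem 3 at $\tau=0$ rules out any rate faster than $1/d$. By Corollary 3, every temperature $\tau=O(1/d)$ attains that rate.

## 5 Related Work

MENTS was introduced in [1]. Painter et al. [8] showed that its regularized optimum can differ from the unregularized one. Grill et al. [9] bounded the sample complexity of planning in regularized MDPs and games. These analyses reduce error by drawing more samples. We keep the leaf errors fixed.

Lookahead pathology was studied by Beal, Nau and Pearl [2, 3, 4], and more recently for UCT [10]. Nau [3, 11] found in simulations that it disappears in incremental games. Theorems 3 and 4 prove that the failure probability vanishes when the increments are continuous, and give its order. Devroye and Kamoun [12] studied the minimax value of the incremental model. The closest recent work is by Angel, Ray and Spinka [13], who study convergence of the minimax value for integer rewards and its dependence on the leaf law. Martin and Stasiński [14] ask when the root forgets the leaves in random trees without edge rewards. We know of no earlier rate in the depth for two-player softmax backups on this model.

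The question of whether a recursion forgets its leaves is called endogeny [15]. Recursion (1) also arises as the cavity equation for matchings. For the random assignment problem, convergence up to a shift and endogeny are proved in [16, 17]. Lam and Sen [18] prove exponential decay on trees with exponential weights, for a recursion with an extra option of value zero. Without that option a common shift of the leaves is never forgotten, so there can be no contraction over arbitrary leaf values.

Several tools are borrowed. The functional in Lemma 1 is a Bethe free energy, used like the potential functions of coding theory [19]. Identity (3) is the many-to-one formula for branching processes. Lemma 3 adapts the contraction proof of Harris' theorem [20] and the squeezing argument for bistable fronts [21]. The variance bound in Appendix B.3 is a reverse Poincaré inequality in the spirit of [22].

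## 6 Conclusion

On incremental random games, softmax backups remove evaluation errors exponentially fast in the depth, at a rate proportional to the temperature. Minimax removes them at rate $1/d$. This determines the required lookahead up to a constant factor. We have not identified the exact constant in the exponent. Our results concern the fully expanded tree, and it remains open how many leaves the adaptive tree policy of MENTS needs to reach the same accuracy.

## A Proofs for the Leaf Weights

Let $\mu_n$ be the law of $V_n$. Put $I_n(L)=[m_n-L,m_n+L]$ and $R=1+\tau_0\log k$. Adding $b$ to all leaves adds $(-1)^nb$ to $V_n$, so we may assume $\mathbb EX=0$. Two applications of (1) give

$$\Big|V(s)-\max_a\min_bV(sab)\Big|\le R.\tag{2}$$

### A.1 Concentration of the Value

**Lemma 1.** *For all $n,j$, we have $[V_n]\le C$, $|m_{n+1}+m_n|\le C$ and $|m_{n+2j}-m_n|\le Cj^{2/3}$.*

*Proof.* **A decreasing functional.** Let $\Gamma$ be a standard Gumbel variable. For $V\sim\mu$, let $F_\mu$ and $G_\mu$ be the distribution functions of $V+\tau\Gamma$ and $r-V+\tau\Gamma$, with independent summands. The Gumbel-max identity gives $F_{\mu_{n+1}}=G_{\mu_n}^k$. Write $F_n=F_{\mu_n}$, and define

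$$u(p)=\tfrac k{k+1}p^{1+1/k}-p,\qquad\mathcal U(\mu)=\int\Big(u(F_\mu(x))+\frac{\mathbb I\{x>0\}}{k+1}\Big)dx,$$

$$\mathcal L(\mu,\mu')=\mathcal U(\mu)+\mathcal U(\mu')+\int(1-G_\mu)F_{\mu'}\,dx.$$

The last integral equals $\mathbb E(r-V-V'+\tau\Gamma-\tau\Gamma')_+$, so $\mathcal L$ is symmetric.

For fixed $G\in[0,1]$, the function $p\mapsto u(p)+(1-G)p$ has second derivative at least $1/k$ on $(0,1]$. Its minimum is $-G^{k+1}/(k+1)$, attained at $p=G^k$. Hence $\mathcal L_n=\mathcal L(\mu_n,\mu_{n+1})$ satisfies

$$\mathcal L_n=\mathcal L(\mu_{n+1},\mu_n)\ge\mathcal L_{n+1}+\frac{\epsilon_n^2}{2k},\qquad\epsilon_n^2=\int(F_{n+2}-F_n)^2dx.$$

Substituting the minimum also gives

$$\mathcal L_n=\mathcal U(\mu_n)+\tfrac1{k+1}\,\mathbb E\max_{i\le k+1}(r_i-Y_i+\tau\Gamma_i),$$

where all variables are independent and $Y_i\sim\mu_n$. Replacing each term in the maximum by $-(Y_i+\tau\Gamma_i)$ changes the expectation by at most $C$. Therefore

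$$\Big|\mathcal L_n-\int\omega(F_n)\,dx\Big|\le C,\qquad\omega(p)=u(p)+\frac{1-(1-p)^{k+1}}{k+1}.$$

**Tightness.** The function $\omega$ is Lipschitz and vanishes at $0$ and $1$, so $\mathcal L_0\le C$. Its derivative $p^{1/k}-1+(1-p)^k$ vanishes at both endpoints, is positive near $0$, and is negative near $1$. The equation $\omega''=0$ reads $p^{1-1/k}(1-p)^{k-1}=k^{-2}$, which has at most two solutions by strict log-concavity. By Rolle's theorem, $\omega'$ has only one interior zero. Thus $\omega>0$ on $(0,1)$.

It follows that $\int\omega(F_n)\,dx\le C$ and $\sum_n\epsilon_n^2\le C$. The first bound limits the distance between any two fixed quantiles of $F_n$. If $z_n$ is a median of $F_n$, then $t_n(x)=\mathbb P(|V_n-z_n|>x)$ tends to zero as $x\to\infty$, uniformly in $n$, $\tau$ and the leaf law.

**Moments.** Let $Y$ be the max-min in (2), taken over values of height $n$. If $|Y-z_n|>x$, then at least two of its $k^2$ entries are that far from $z_n$. So for $x$ above a constant $L$,

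$$\mathbb P(|Y-z_n|>x)\le k^4t_n(x)^2\le6^{-4}t_n(x).$$

This gives $\|Y-z_n\|_4\le L+\frac16\|V_n-z_n\|_4$. By (2) and tightness, $|z_{n+2}-z_n|\le C$. Hence

$$\|V_{n+2}-z_{n+2}\|_4\le C+\tfrac16\|V_n-z_n\|_4.$$

The terms with $n=0,1$ are bounded, so $[V_n]\le C$. Now (1) gives $|m_{n+1}+m_n|\le R+k[V_n]\le C$.

**Drift.** Split $m_{n+2}-m_n=\int(F_n-F_{n+2})\,dx$ at $|x-m_n|=y$. The Cauchy–Schwarz and Chebyshev inequalities bound its absolute value by $\sqrt{2y}\,\epsilon_n+C/y$. Optimizing over $y$ gives $|m_{n+2}-m_n|^3\le C\epsilon_n^2$. These cubes have a bounded sum, and Hölder's inequality finishes the proof. ∎

### A.2 Transfer Operators

In this subsection $\tau>0$. For measures, $\|\cdot\|$ is the total variation norm.

Consider a node of height $n+1$ whose first child has value $v$, and whose other children have independent values with law $\mu_n$. Let $Q_1,\dots,Q_k$ be its action values, $V$ its value, and $\pi_1$ the probability of its first action. For $q>0$ define

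$$T_n^{(q)}\delta_v(E)=k\,\mathbb E[\pi_1^q;\,V\in E],$$

and extend linearly to finite signed measures. Write $T^{(q)}_{n,n'}=T^{(q)}_{n'-1}\cdots T^{(q)}_n$ and $T=T^{(1)}$. These operators are positive. They satisfy $\|T_n\|\le k$, $T_n\mu_n=\mu_{n+1}$ and $T^{(2)}_n\le T_n$.

Suppose each node $s$ of height $n$ carries an integrable mark $\zeta(s)$, computed from its own subtree by a common rule. Let $\rho(E)=\mathbb E[\zeta;V_n\in E]$. Symmetry and independence of the children give, by induction on $n'$,

$$\mathbb E\Big[\sum_{s\text{ of height }n}\pi(s)^q\zeta(s);\ V_{n'}\in E\Big]=T^{(q)}_{n,n'}\rho(E).\tag{3}$$

Let $S=\mathcal F_\tau(Q_2,\dots,Q_k)$ and $Z=\max(Q_2,\dots,Q_k)$. For $x>S$, we have $V=x$ exactly when $Q_1$ equals

$$\theta=x+\tau\log\big(1-e^{(S-x)/\tau}\big).$$

At that point $dV/dQ_1=\pi_1=1-e^{(S-x)/\tau}$. So $T_n^{(q)}\delta_v$ has density

$$k\,\mathbb E\big[f(\theta+v)\,(1-e^{(S-x)/\tau})^{q-1};\ S<x\big].\tag{4}$$

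In particular, $T_n\delta_v$ and $\mu_{n+1}$ have densities at most $kf_+$.

**Lemma 2.**

*(a) For every $\eta>0$ there is $L$ such that $T_{n,n+2}\delta_v(I_{n+2}(L)^c)\le\eta$ for all $n$ and all $v\in\mathbb R$.*

*(b) For every $L$ there are $j,n_L\ge1$ and $c_L>0$ such that $T_{n,n+2j}\delta_v$ has density at least $c_L$ on $I_{n+2j}(L)$, whenever $n\ge n_L$ and $v\in I_n(L)$.*

*(c) For every $L$, after enlarging $n_L$ and decreasing $c_L$, the variables $V_n$, $V_n-r$ and $-Z$ have densities at least $c_L$ on $I_n(L)$ for $n\ge n_L$.*

*Proof.* (a) The mass is at most $k^2$ times the probability that a node's value lies outside $I_{n+2}(L)$, when one grandchild has value $v$ and the rest have law $\mu_n$. Whatever $v$ is, the max-min in (2) lies between the smallest and the largest of the other $k^2-1$ entries. Apply Lemma 1.

(b) We first show that, for each $L'$ and all large $n$,

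$$\mathbb P(V_n\ge m_n+L')\ge c_{L'}.\tag{5}$$

Consider the top $2i$ levels. With probability bounded below in terms of $i$, the following all hold:

- every value at height $n-2i$ is at least $m_{n-2i}-C$;
- every reward of the first mover is at least $3/4$;
- every reward of the opponent is at most $1/4$.

The terms $\tau\log k$ cancel in pairs, so monotonicity gives $V_n\ge m_{n-2i}-C+i/2$. By Lemma 1, this exceeds $m_n+L'$ for a large enough constant $i$. This proves (5).

Choose $R'$ so that $S\le x-R'$ implies $\theta\ge x-1/4$ for all $\tau\le\tau_0$. Let $v\in I_n(L')$ and $x+v\in[1/4,3/4]$. By (4), the density of $T_n\delta_v$ at $x$ is at least $kf_-\mathbb P(S\le x-R')$. This event occurs if all the other children have values at least $m_n+L'+R+R'$. So (5) gives, for large $n$,

$$T_n\delta_v\ge c_{L'}\operatorname{Law}(U-v),\qquad U\sim\operatorname{Unif}[1/4,3/4].$$

Iterate this $2j$ times from $v\in I_n(L)$. The intermediate points stay within $L'=L+Cj$ of the corresponding means. Thus $T_{n,n+2j}\delta_v$ dominates a constant multiple of the law of $v+\sum_{i\le j}(U_{2i}-U_{2i-1})$. That law has a continuous positive density on $(v-j/2,v+j/2)$. By Lemma 1, $I_{n+2j}(L)\subset[v-j/4,v+j/4]$ for a large enough constant $j$.

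(c) We may assume $\mu_n(I_n(L))\ge1/2$ for all $n$. Integrating (b) against $\mu_n$ proves the claim for $V_n$. Convolution, using a larger $L$, proves it for $V_n-r$. Finally, $Z$ has density $(k-1)gG^{k-2}$, where $g$ and $G$ are the density and distribution function of $r-V_n$. Both are bounded below on $-I_n(L)$. ∎

**Lemma 3.** *There are positive linear functionals $\lambda_n$, with $\lambda_n(\mu_n)=1$ and $\lambda_{n'}\circ T_{n,n'}=\lambda_n$, such that for all $n\le n'$ and all finite signed measures $\rho$:*

*(a) $\|T_{n,n'}\rho\|\le C\|\rho\|$ and $|\lambda_n(\rho)|\le C\|\rho\|$;*

*(b) $\|T_{n,n'}\rho-\lambda_n(\rho)\mu_{n'}\|\le Ce^{-c(n'-n)}\|\rho\|$;*

*(c) $\|T^{(2)}_{n,n'}\rho\|\le Ce^{-c\tau(n'-n)}\|\rho\|$.*

*Proof.* A bounded number of steps only changes the constants, so we may assume that $n$ exceeds any fixed threshold.

**Boundedness.** For $\rho\ge0$, the measure $T_{n,n+2}\rho$ has density at most $k^2f_+\|\rho\|$. Split it at the interval given by Lemma 2(a) with $\eta=1/4$. By Lemma 2(c), the part inside is at most $A\|\rho\|\mu_{n+2}$ for a constant $A\ge1$. The part outside has mass at most $\|\rho\|/4$. Iterating on the outside part gives, for every $j\ge1$,

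$$T_{n,n+2j}\rho=h\mu_{n+2j}+\rho',\qquad0\le h\le2A\|\rho\|,\quad\rho'\ge0,\quad\|\rho'\|\le\|\rho\|/4.\tag{6}$$

This proves the first bound in (a). Put $B=8A$, and fix $L$ such that $\mu_n(I_n(L)^c)\le1/(2B)$ for all $n$.

**Mixing.** Define the seminorm

$$N_n(\rho)=\inf\{\sup h-\inf h+B\|\rho'\|:\ \rho=h\mu_n+\rho'\}.$$

It satisfies $\|\rho-\rho(\mathbb R)\mu_n\|\le N_n(\rho)\le B\|\rho\|$. Take $j$ from Lemma 2(b), and abbreviate $T=T_{n,n+2j}$ and $N=N_{n+2j}$. Applying (6) to the positive and negative parts of $\rho'$ gives

$$N(T\rho')\le(2A+B/4)\|\rho'\|=\tfrac12B\|\rho'\|.$$

For the other part, an affine change of $h$ reduces to the case $\inf h=0$, $\sup h=1$ and $\int h\,d\mu_n\ge1/2$. Then $h\mu_n$ gives mass at least $1/4$ to $I_n(L)$. By Lemma 2(b) and the density upper bound, $T(h\mu_n)=h'\mu_{n+2j}$, where $0\le h'\le1$ and $h'\ge c_1>0$ on $I_{n+2j}(L)$. Replacing $h'$ by $\max(h',c_1)$ leaves a remainder of norm at most $c_1/(2B)$. Hence $N(T(h\mu_n))\le1-c_1/2$.

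So the seminorm contracts by the factor $1-c_1/2$ every $2j$ steps. Writing $b_{n'}$ for the total mass of $T_{n,n'}\rho$, we obtain

$$\|T_{n,n'}\rho-b_{n'}\mu_{n'}\|\le Ce^{-c(n'-n)}\|\rho\|.$$

Applying $T_{n'}$ gives a bound of the same form for $|b_{n'+1}-b_{n'}|$. The limit $\lambda_n(\rho)=\lim b_{n'}$ therefore exists and has the stated properties. This proves (a) and (b).

**Decay.** By (4), the measure $(T_n-T_n^{(2)})\mu_n$ has density

$$k\,\mathbb E[g(\theta)e^{(S-x)/\tau};\ S<x],$$

where $g$ is the density of $r-V_n$. Let $x\in I_{n+1}(L)$, so that $-x\in I_n(L+C)$. By Lemma 2(c), the event

$$\tau(1+\log k)\le x-Z\le\tau(2+\log k)$$

has probability at least $c\tau$. On this event, $\tau\le x-S\le\tau(2+\log k)$ and $x-\tau\le\theta\le x$. The integrand is then bounded below, again by Lemma 2(c). So the density is at least $c\tau$ on $I_{n+1}(L)$. Consequently, for a constant $0<c_2\le1/\tau_0$,

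$$T^{(2)}_{n,n+2}\mu_n\le T^{(2)}_{n+1}\mu_{n+1}\le(1-c_2\tau)\mu_{n+2}+c_2\tau\,\mu_{n+2}|_{I_{n+2}(L)^c}.$$

For $\rho\ge0$ define

$$N_n^+(\rho)=\inf\{b+B\|\rho'\|:\ \rho\le b\mu_n+\rho',\ b\ge0,\ \rho'\ge0\}.$$

This lies between $\|\rho\|$ and $B\|\rho\|$. Under $T^{(2)}_{n,n+2}$, the cost of the part $b\mu_n$ is multiplied by at most $1-c_2\tau/2$, by the preceding bound. The cost of the part $\rho'$ is at least halved, by (6). So $N^+$ contracts by $1-c_2\tau/2$ every two steps, which proves (c). ∎

### A.3 Proof of Theorem 1

Only the last bound remains. By continuity we may assume $\tau>0$. Let $\pi^t$ be the weights for the leaf values $(1-t)X+t\nu$. Then

$$(-1)^n(\hat V_n-V_n)=\int_0^1\sum_\ell\pi^t(\ell)(\nu_\ell-X_\ell)\,dt.\tag{7}$$

Take $\nu\sim\mu_1$ independent of $X$, so that $\hat V_n\sim\mu_{n+1}$. The interpolated leaves satisfy the moment assumption uniformly in $t$, with a larger constant. By (3) and Lemma 3(b), the expectation of the integrand changes by at most $Ce^{-cn}$ from height $n$ to height $n+1$. The expectation of the left side changes by $(-1)^{n+1}(m_{n+2}-m_n)$. ∎

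### A.4 Proof of Theorem 2

The upper bound on $\mathbb E\sum_\ell\pi(\ell)^2$ follows from (3) and Lemma 3(c).

Let $\varsigma(x)=1/(1+e^{-x})$. In the definition of $T_n^{(q)}\delta_v$ we have $\pi_1=\varsigma((Q_1-S)/\tau)$, and $Q_1-S$ has density at most $f_+$. Hence

$$\|T_n^{(1/2)}-T_n\|\le kf_+\tau\int(\sqrt\varsigma-\varsigma)\,dx\le C\tau.$$

The measures $\rho_n=T^{(1/2)}_{0,n}\mu_0$ satisfy

$$\rho_n=\mu_n+\sum_{i<n}T_{i+1,n}(T_i^{(1/2)}-T_i)\rho_i.$$

Lemma 3(a) gives $\|\rho_n\|\le1+C\tau\sum_{i<n}\|\rho_i\|$, and so $\|\rho_n\|\le e^{C\tau n}$. By Jensen's inequality and (3),

$$\mathbb Ee^{\mathcal H_n/2}\le\mathbb E\sum_\ell\sqrt{\pi(\ell)}=\|\rho_n\|\le e^{C\tau n}.$$

Jensen's inequality then gives $\mathbb E\mathcal H_n\le C\tau n$ and $\mathbb E\sum_\ell\pi(\ell)^2\ge\mathbb Ee^{-\mathcal H_n}\ge e^{-C\tau n}$. ∎

## B Proofs for Planning

### B.1 Changing the Leaves and the Temperature

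**Lemma 4.** *For $\tau>0$, $[\hat V_n-V_n]\le Ce^{-c\tau n}[\nu-X]$.*

*Proof.* Fix $t\in[0,1]$. All values, weights and operators in this proof refer to the leaves $X^t=(1-t)X+t\nu$. For a function $\xi$ of the pair $(X,\nu)$, put

$$\rho_\xi(E)=\mathbb E[\xi;X^t\in E],\qquad P_n\xi=\sum_\ell\pi(\ell)\xi_\ell-\lambda_0(\rho_\xi).$$

The linear map $P_n$ sends constants to zero and has norm at most $2$ on $L^\infty$. By Jensen's inequality, (3) and Lemma 3(a), it has norm at most $C$ on $L^2$.

By (3) and Lemma 3(b), the map $\xi\mapsto\mathbb E[P_n\xi\mid V_n]$ has norm at most $Ce^{-cn}$ on $L^1$. Its norm on $L^\infty$ is at most $2$. By the Riesz–Thorin theorem, its norm on $L^2$ is also at most $Ce^{-cn}$, with new constants.

Let $i=\lfloor n/2\rfloor$, and let $\zeta(s)$ be the copy of $P_i\xi$ at a node $s$ of height $i$. Then $P_n\xi=\sum_s\pi(s)\zeta(s)$. Write

$$\zeta(s)=h(V(s))+\eta(s),\qquad h(V(s))=\mathbb E[\zeta(s)\mid V(s)].$$

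Condition on the values at height $i$ and the rewards above them. The weights $\pi(s)$ are then fixed, and the $\eta(s)$ are independent and centered. Therefore

$$\mathbb E(P_n\xi)^2\le\mathbb E\sum_s\pi(s)h(V(s))^2+\mathbb E\sum_s\pi(s)^2\eta(s)^2\le C(e^{-cn}+e^{-c\tau n})\|\xi\|_2^2,$$

by (3) and Lemma 3(a),(c). Interpolating once more with $L^\infty$ gives $\|P_n\xi\|_4\le Ce^{-c\tau n}\|\xi\|_4$.

Take $\xi=\nu-X-\mathbb E(\nu-X)$. The integrand in (7) differs from $P_n\xi$ by a constant, so Minkowski's inequality proves the lemma. ∎

**Lemma 5.** *Let $V_n^\tau$ and $V_n^{\tau'}$ be computed from the same leaves and rewards, with $0\le\tau\le\tau'\le\tau_0$. For $p\in\{2,4\}$,*

$$\|V_n^{\tau'}-V_n^\tau\|_p\le C\tau'\,(e^{C\tau'n}-1)^{1/p}.$$

*Proof.* The derivative of $\mathcal F_\tau$ in $\tau$ is the entropy of the softmax policy. So $\partial_\tau V_n^\tau$ is a signed sum, over internal nodes $s$, of $\pi(s)$ times the entropy of $\pi(\cdot|s)$. By the chain rule for entropy, its absolute value is at most $\mathcal H_n$. Now use $\mathcal H_n^p\le2^pp!\,(e^{\mathcal H_n/2}-1)$ and Theorem 2, and integrate over the temperature. ∎

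### B.2 Proof of Theorem 4

Let $e_n=[\hat V_n-V_n]$. By Lemma 1, the pairs $(V_n,\hat V_n)$ satisfy the moment assumption with one constant for all $n$. They can therefore serve as leaves in Lemmas 4 and 5. Lemma 4 gives

$$e_{n+j}\le C_1e^{-c_3\tau j}e_n.\tag{8}$$

This also holds at $\tau=0$, by letting the temperature on the top $j$ levels decrease to zero.

Choose $K\ge1+\tau_0$ with $C_1e^{-c_3K}\le1/4$. Suppose $K/\tau_0\le n\le K/\tau$. In a tree of height $2n$, raise the temperature on the top $n$ levels to $K/n$. By Lemma 5, this moves each of the two top values by at most $C/n$ in $L^4$. Lemma 4 at the new temperature then gives

$$e_{2n}\le\tfrac14e_n+C/n.$$

Thus $2n\,e_{2n}\le\frac12ne_n+2C$. Use this along powers of two, and use (8) for bounded $n$ and between consecutive powers. We obtain $e_n\le C/n$ for $1\le n\le K/\tau$. At $\tau=0$ this covers every $n$.

For $\tau>0$ and any $N\ge1$, apply (8) from $n=\min(\lceil N/2\rceil,\lceil1/\tau\rceil)$:

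$$e_N\le C(2/N+\tau)e^{-c_3\tau N/2}\le\frac CN\,e^{-c\tau N}.$$

For the decision, let $D_a=\hat V(s_0a)-V(s_0a)$. The event $\{a^*=a,\hat a=b\}$, for $a\ne b$, confines $r(s_0,a)$ to an interval of length at most $|D_a-D_b|$. This interval is determined by variables independent of $r(s_0,a)$. Hence

$$\mathbb P(\hat a\ne a^*)\le k^2f_+\,\mathbb E|D_1-D_2|\le2k^2f_+e_{d-1}.\tag{9}$$

This proves the second bound for $d\ge2$. The case $d=1$ is trivial. ∎

### B.3 Proof of Theorem 3

Constants may now depend on $\alpha$. Assume $\mathbb EX=0$. Then $|m_n|\le C$ by Theorem 1, and $J\subset[-C,C]$ by Chebyshev's inequality. Fix $L$ with $\mu_n([-L,L])\ge1/2$ for all $n$ and $\tau$. Fix a smooth function $\psi$ with

$$\mathbb I_{[-L,L]}\le\psi'\le\mathbb I_{[-L-1,L+1]}.$$

**Step 1: reduction to a conditional variance.** By assumption, we can declare each leaf *hidden* independently with probability $\alpha$, in such a way that a hidden leaf has $X_\ell$ uniform on $J$ and independent of $O_\ell$. Let $\mathcal G$ contain the rewards, the observations, the set of hidden leaves and all other leaf values. Given $\mathcal G$, the hidden values are i.i.d. uniform on $J$.

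Let $V$ be the value of the first child of the root, at height $n=d-1$. Let $V'$ be its value after resampling the hidden leaves, and put $\Delta=\psi(V)-\psi(V')$. Almost surely, $a^*=1$ exactly when $V<r(s_0,1)-Z$, where $Z=\max_{a\ge2}Q(s_0,a)$.

Give the planner $\mathcal G$ and all leaf values outside the first subtree. Its failure probability is at least the expected conditional variance of $\mathbb I\{a^*=1\}$. This equals half the probability that $r(s_0,1)-Z$ lies between $V$ and $V'$.

The variable $r(s_0,1)-Z$ is independent of $(V,V')$. For large $n$, Lemma 2(c) bounds its density below on $[-L-1,L+1]$. The bound is uniform in $\tau>0$ and passes to the limit $\tau=0$. Thus

$$\mathbb P(\tilde a\ne a^*)\ge c\|\Delta\|_1.\tag{10}$$

**Step 2: hidden leaves carry weight.** Let $\tau>0$. Let $w$ be the quadratic that vanishes at the endpoints of $J$ and has maximum $1$. Set $w_\ell=w(X_\ell)$ for hidden leaves and $w_\ell=0$ otherwise. Put $\rho(E)=\mathbb E[w_\ell;X_\ell\in E]$. We claim that $\lambda_0(\rho)\ge c$.

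Choose a constant $L_1$ with two properties for every $i\ge1$:

- $\lambda_i(\mu_i|_{I_i(L_1)})\ge1/2$, which is possible by Lemmas 1 and 3(a);
- a tree of height $i$, with leaves in $J$ and rewards in $[0,1/i]$, has its value in $I_i(L_1)$.

The second is possible because such values and the means $m_i$ are uniformly bounded.

Take $i=n_{L_1}$. With probability at least $c$, all rewards in a tree of this height lie in $[0,1/i]$ and all $w_\ell$ are at least $1/2$. So $T_{0,i}\rho(I_i(L_1))\ge c$ by (3). Lemma 2(b) and the density upper bound give $T_{0,i+2j}\rho\ge c\,\mu_{i+2j}|_{I_{i+2j}(L_1)}$. Applying $\lambda_{i+2j}$ proves the claim.

By (3) and Lemma 3(b), for large $n$,

$$\mathbb E\Big[\sum_\ell w_\ell\pi(\ell);\ |V|\le L\Big]\ge c_4>0.$$

For $y>0$, the leaves of weight below $e^{-y}$ have total weight at most $\mathcal H_n/y$. Taking $y=2\mathbb E\mathcal H_n/c_4\le C\tau n$ gives

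$$\mathbb E\Big[\sum_\ell w_\ell\pi(\ell)^2;\ |V|\le L\Big]\ge\tfrac12c_4e^{-C\tau n}.\tag{11}$$

**Step 3: from weights to variance.** Let dots denote derivatives along a direction $z$ in the space of leaf values. At each node,

$$\ddot V(s)=-\sum_a\pi(a|s)\ddot V(sa)+\tau^{-1}\operatorname{Var}_{a\sim\pi(\cdot|s)}\dot V(sa).$$

By induction and the law of total variance, $|\ddot V|\le\tau^{-1}\operatorname{Var}_{\ell\sim\pi}z_\ell$. So with $\Pi=\operatorname{diag}(\pi(\ell))$, both matrices $\Pi/\tau\pm\nabla^2V$ are positive semidefinite. Their product has nonnegative trace, which gives the Frobenius norm bound $\|\nabla^2V\|_F\le\|\Pi\|_F/\tau\le1/\tau$.

Regard $\Phi=\psi(V)$ as a function of the hidden values. Then $|\nabla\Phi|\le1$ and $\|\nabla^2\Phi\|_F\le C/\tau$. For hidden $\ell$, put $\mathcal D_\ell\Phi=\partial_\ell(w_\ell\partial_\ell\Phi)$. Since $w$ vanishes at the endpoints of $J$, integration by parts conditionally on $\mathcal G$ gives

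$$\mathbb E\sum_\ell w_\ell(\partial_\ell\Phi)^2=-\mathbb E\Big[(\Phi-\mathbb E[\Phi|\mathcal G])\sum_\ell\mathcal D_\ell\Phi\Big].\tag{12}$$

For distinct hidden leaves, two integrations by parts give

$$\mathbb E[\mathcal D_\ell\Phi\,\mathcal D_{\ell'}\Phi\mid\mathcal G]=\mathbb E[w_\ell w_{\ell'}(\partial_\ell\partial_{\ell'}\Phi)^2\mid\mathcal G].$$

Also $(\mathcal D_\ell\Phi)^2\le2(\partial_\ell^2\Phi)^2+C(\partial_\ell\Phi)^2$. Hence $\|\sum_\ell\mathcal D_\ell\Phi\|_2\le C/\tau$.

The left side of (12) is at least the left side of (11), and $\|\Delta\|_2^2=2\,\mathbb E\operatorname{Var}(\Phi|\mathcal G)$. The Cauchy–Schwarz inequality now gives

$$\|\Delta\|_2\ge c_5\tau e^{-C\tau n}.\tag{13}$$

**Step 4: all temperatures.** Let $\epsilon\le\tau_0$ be a small constant. If $0\le\tau<\epsilon/n$, apply (13) at temperature $\epsilon/n$ and compare using Lemma 5:

$$\|\Delta\|_2\ge\frac\epsilon n\Big(c_5e^{-C\epsilon}-C(e^{C\epsilon}-1)^{1/2}\Big).$$

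Fix $\epsilon$ so that the bracket is positive. For $\tau\ge\epsilon/n$, use (13) directly. In both cases $\|\Delta\|_2\ge cn^{-1}e^{-C\tau n}$.

The original and resampled leaves form i.i.d. pairs with equal marginals. Theorem 4 therefore gives $\|\Delta\|_4\le\|V-V'\|_4\le C/n$. By Hölder's inequality,

$$\|\Delta\|_1\ge\frac{\|\Delta\|_2^3}{\|\Delta\|_4^2}\ge\frac cn\,e^{-C\tau n}.$$

Together with (10), this proves the theorem. ∎

### B.4 Proofs of the Corollaries

We first show that, for every $h\ge1$, the value $V_h$ has density at least $c$ on some interval of length $1/4$.

By Lemma 1, $V_{h-1}$ falls in some interval of length $1/4$ with probability at least $c$. So each action value has density at least $c$ on a common interval $[y,y+3/4]$. Their joint law then dominates a constant multiple of the law of $(y+U_a+U)_{a\le k}$, with independent $U_a\sim\operatorname{Unif}[0,1/4]$ and $U\sim\operatorname{Unif}[0,1/2]$. The backup of this vector is $y+\mathcal F_\tau(U_1,\dots,U_k)+U$, which has density $2$ on $y+\tau\log k+[1/4,1/2]$.

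*Proof of Corollary 1.* The softmax commutes with constants. So backing up the noisy returns gives the same root action values as (1) with $\nu\sim\mathcal N(0,\sigma^2)$, and Theorem 4 applies with $X=0$.

For the lower bound, reveal all rewards except those of the last level, and treat the nodes of height one as leaves. The observation at such a node consists of its $k$ rewards, each with Gaussian noise added. Given the rewards, this observation has density at least $c$ on $[0,1]^k$. By the density bound for $V_1$, it is $\alpha$-inexact for a constant $\alpha$. Apply Theorem 3 at depth $d-1$. ∎

*Proof of Corollary 2.* For $d<H$, let $X$ be the value of the remaining game of depth $H-d$, and let $\nu=O=0$. By Lemma 1 and the density bound above, Theorems 3 and 4 apply uniformly in $H$. So for $d\ge d_0$, the best failure probability lies between $cd^{-1}e^{-C\tau d}$ and $Cd^{-1}e^{-c\tau d}$. It is nonincreasing in $d$, so a small enough $\epsilon$ forces $d\ge d_0$.

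At $\tau=0$ the claim follows at once. For $\tau>0$ put $y=\tau/\epsilon$. Since $y\le(1+y)\log(1+y)$, the upper bound is at most $\epsilon$ once $\tau d\ge\max(C,1/c)\log(1+y)$. Conversely, if the lower bound is at most $\epsilon$, then

$$y\le c^{-1}\tau d\,e^{C\tau d}\le e^{(C+1/c)\tau d}-1.$$

This gives the stated order.

For even $d<H$, Theorems 1 and 4 show that the root values at depths $d$ and $H$ differ by at most $C/d$ in $L^4$. They therefore converge in $L^4$ at this rate. Since $\sum_dd^{-4}<\infty$, they also converge almost surely. ∎

*Proof of Corollary 3.* We may assume $\tau>0$ and $d\ge2$. Let $n=\min(d-1,\lceil1/\tau\rceil)$. Below a child of the root, regard the nodes $n$ levels down as leaves. Each carries its true minimax value and its estimated softmax value, and both satisfy the moment assumption by Lemma 1.

Start from the minimax values. Raising the temperature on these $n$ levels from $0$ to $\tau$ changes the top value by at most $C\tau$ in $L^4$, by Lemma 5. Exchanging the leaf values then changes it by at most $C/n$ in the seminorm $[\cdot]$, by Theorem 4. The argument for (9) gives the bound $C(\tau+1/d)$.

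For the second claim take $\nu=X$. If $n=d-1$, no exchange of leaf values is needed. Otherwise $1/n\le\tau$. In both cases the bound is $C\tau$. ∎
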